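\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CF}{\mathcal{C}_{\mathrm{FoM}}}
\newcommand{\Sd}{\mathcal{S}_{\delta_0}}
\newcommand{\ksf}[1]{k_{\mathrm{sf}}^{#1}}
\newcommand{\newsec}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Existence Theorem for\\ Predictive Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive control barrier function (CBF) keeps a Full order Model (FoM) safe by adding a margin to the CBF condition of a Reduced order Model (RoM). Compton, Cohen and Ames proved that such a margin exists on an explicit set of initial states. They assume that the two models are compatible, that the input gain of the barrier is bounded, and that the tracking error converges to a tube faster than the CBF rate. We give a simpler proof under the same hypotheses, with the usual regularity conventions made explicit. It constructs no barrier function for the FoM. A single decaying exponential bounds the excess tracking error from above and the barrier from below, and this yields both safety and feasibility of the predictor. The argument also lowers the required margin to a value that cannot be improved under these hypotheses.
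\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) turn a safety requirement into an inequality on the control input \citep{ames2017}. They are hard to construct for complex systems, so a common design filters the commands of a reduced order model (RoM) and lets the full order model (FoM) track the result. One must then show that the tracking error does not destroy safety.

The usual tool is a composite barrier, formed by subtracting a Lyapunov function for the tracking error from the RoM barrier. \citet{molnar2022} used it for errors that vanish exponentially. The construction has been extended to simulation functions \citep{cohen2024,bousias2026} and derived from a categorical composition theorem \citep{ames2026}. A second approach works along trajectories and inserts an explicit bound on the error into the derivative of the barrier \citep{molnar2022,singletary2022,molnar2023}.

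\citet*{compton2024} introduced predictive CBFs to handle errors that persist. They tighten the RoM condition by the least margin $\delta(x)$ for which the FoM rollout from $x$ obeys a barrier inequality at all times. Their main theorem, on the existence of predictive CBFs, must therefore bound the \emph{derivative} of the barrier as well as its value. Their proof, the only one we know, introduces two auxiliary functions on the FoM state space. It shows that one is a composite barrier, nests the two superlevel sets, deduces safety from a second barrier argument, and bounds $\delta(x)$ through a chain of optimization problems.

\subsection{Our Contribution}

We prove the same theorem, under its hypotheses and standard regularity conventions, by following one curve: the solution of the desired barrier inequality with equality. The hypotheses say that a multiple of this curve dominates the part of the tracking error that the margin does not cover. The barrier then stays above the curve, and substituting this fact back gives the derivative bound. No composite barrier or auxiliary invariant set is needed. The proof works for a smaller margin than the original one, and an example shows that the new threshold is sharp.

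\section{Background}

We recall the setting of \citet{compton2024}, largely in their notation.

\newsec{Full and Reduced Order Models:}
The two models are
\[
\dot x_t = F(x_t)+G(x_t)u_t, \qquad\qquad \dot z_t = f(z_t)+g(z_t)v_t,
\]
with FoM state $x\in\X\subseteq\R^N$, RoM state $z\in\Z\subseteq\R^n$ and RoM input $v\in\mathcal V\subseteq\R^m$. They are linked by a projection $\Pi$ of $\X$ onto $\Z$ and by a tracking controller $u=K(x,v)$.

\begin{assumption}\label{asm:projection}
There is a map $\Psi:\X\to\mathcal V$ such that, for all $x\in\X$,
\[
D\Pi(x)F(x)=f(\Pi(x))+g(\Pi(x))\Psi(x), \qquad D\Pi(x)G(x)=0 .
\]
\end{assumption}

\newsec{Safety:}
A smooth function $h:\Z\to\R$, which is a CBF for the RoM, defines the safe set $\CF=\{x\in\X: h(\Pi(x))\ge0\}$. We write $L_fh=Dh\,f$ and $L_gh=Dh\,g$.

\begin{assumption}\label{asm:bounded}
There is $C_h>0$ such that $\|L_gh(\Pi(x))\|\le C_h$ for all $x\in\CF$.
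\end{assumption}

\newsec{Predictive CBFs:}
Fix a nominal controller $k$ and rates $\alpha,\alpha_x\ge0$. The safety filter with constant margin $\sigma\ge0$ is
\begin{equation}\label{eqn:filter}
\ksf{\sigma}(z)=\operatorname*{argmin}_{v\in\mathcal V}\ \tfrac12\|v-k(z)\|^2
\quad\text{s.t.}\quad L_fh(z)+L_gh(z)v\ge-\alpha h(z)+\sigma ,
\end{equation}
and the corresponding closed-loop FoM is
\begin{equation}\label{eqn:closed}
\dot x_t=F(x_t)+G(x_t)K\bigl(x_t,\ksf{\sigma}(\Pi(x_t))\bigr).
\end{equation}

\begin{definition}\label{def:predictor}
A margin $\sigma\ge0$ is \textbf{feasible} at $x\in\CF$ if the solution of \eqref{eqn:closed} with $x_0=x$ satisfies
\begin{equation}\label{eqn:rollout}
\tfrac{d}{dt}\,h(\Pi(x_t))\ge-\alpha_x h(\Pi(x_t))\qquad\text{for all } t\ge0 .
\end{equation}
The \textbf{predictor} $\delta(x)$ is the least feasible margin, and $\CF^{\delta}\subseteq\CF$ is the set on which it exists.
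\end{definition}

\newsec{Bounded Tracking:}
Fix $\delta_0\ge0$. A \textbf{$\delta_0$-bounded tracking function} is a map $V:\X\to\R_{\ge0}$ such that, for constants $\rho,\lambda>0$ and $\mu\ge0$,
\begin{equation}\label{eqn:tracking}
\rho\,\|\Psi(x)-\ksf{\delta_0}(\Pi(x))\|\le V(x),
\qquad
\tfrac{d}{dt}V(x_t)\le-\lambda V(x_t)+\mu ,
\end{equation}
where $x_t$ is any solution of \eqref{eqn:closed} with $\sigma=\delta_0$. It suffices that $t\mapsto V(x_t)$ be locally absolutely continuous and that the second inequality hold almost everywhere.

\newsec{Regularity Conventions:}
The original statement leaves regularity implicit. Its proof invokes the barrier theorem of \citet{ames2017}, which concerns locally Lipschitz systems. Throughout, we take $\X$ and $\Z$ open, $\Pi$ continuously differentiable and $\Psi$ continuous. The maps $F,G,K,f,g$ are locally Lipschitz, as is $(z,\sigma)\mapsto\ksf{\sigma}(z)$ on $\Z\times[0,\delta_0]$. For these margins, solutions of \eqref{eqn:closed} exist for all $t\ge0$. Remark~\ref{rem:regularity} explains the limited role of these conventions.

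\medskip
The result to be proved is the following.

\begin{theorem}[\citealp{compton2024}]\label{thm:original}
Let Assumptions~\ref{asm:projection} and~\ref{asm:bounded} hold, and let $V$ be a $\delta_0$-bounded tracking function with $\alpha<\alpha_x\le\lambda$. Define
\begin{equation}\label{eqn:S}
\Sd=\CF\cap\Bigl\{x\in\X:\ (\alpha_x-\alpha)h(\Pi(x))+\delta_0-\tfrac{C_h}{\rho}V(x)\ge0\Bigr\}.
\end{equation}
If $\delta_0\ge\frac{C_h\mu}{\alpha_x\rho}$, then solutions of \eqref{eqn:closed} with $\sigma=\delta_0$ that start in $\Sd$ remain in $\CF$. Moreover, $\Sd\subseteq\CF^{\delta}$, and $\delta(x)\le\delta_0$ on $\Sd$.
\end{theorem}

\section{Predictive CBFs from a Single Exponential}

We now state what our argument gives and explain why it works. We then show that its threshold on the margin is optimal.

\subsection{Existence of the Predictor}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:projection} and~\ref{asm:bounded} and the regularity conventions hold, and let $V$ be a $\delta_0$-bounded tracking function with
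\[
\alpha<\alpha_x\le\lambda, \qquad \delta_0\ge\frac{C_h\mu}{\lambda\rho}.
\]
For every $x_0\in\Sd$, with $x_t$ the solution of \eqref{eqn:closed} for $\sigma=\delta_0$:
\begin{itemize}
\item[(i)] $h(\Pi(x_t))\ge e^{-\alpha_xt}\,h(\Pi(x_0))\ge0$ for all $t\ge0$;
\item[(ii)] \eqref{eqn:rollout} holds, that is, $\delta_0$ is feasible at $x_0$;
\item[(iii)] the least feasible margin $\delta(x_0)$ exists, and $\delta(x_0)\le\delta_0$.
\end{itemize}
\end{theorem}

Since $\lambda\ge\alpha_x$, this contains Theorem~\ref{thm:original}. The full proof is in Appendix~\ref{app:proof}, and its idea is as follows. Put $b_t=h(\Pi(x_t))$, $\beta=\alpha_x-\alpha$ and $y_t=b_0e^{-\alpha_xt}$. The hypotheses ensure that the tracking error reduces $\dot b$ by at most $\delta_0+\beta y$. The filter supplies $\delta_0$, so
\[
\dot b\ge-\alpha b-\beta y, \qquad\text{whereas}\qquad \dot y=-\alpha y-\beta y .
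\]
Hence $b\ge y$, which is (i). Replacing $y$ by $b$ in the first inequality gives (ii).

\begin{remark}
The closest earlier arguments are Remark~4 of \citet{molnar2022} and Theorem~2 of \citet{singletary2022}, to which we owe the use of an exponential error bound with scalar comparison. They treat errors that decay to zero, and conclude $h\ge0$ by comparison with a sum of two exponentials. \citet{molnar2023} similarly subtract an exponential from the barrier; for persistent errors they obtain invariance of an enlarged set. Absorbing a bounded disturbance into a margin is also standard \citep{jankovic2018}.

The step added here is to weaken the bound on the transient error to $\beta y_t$, whose size is set by the initial \emph{barrier value} and whose rate is $\alpha_x$. The same function is then both the forcing term and the comparison solution. This is why the derivative bound \eqref{eqn:rollout} follows by substitution.
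\end{remark}

\begin{remark}\label{rem:regularity}
The original proof uses the bound of Assumption~\ref{asm:bounded} along the whole trajectory, before safety is known, and takes existence of $\delta(x)$ to mean feasibility. With that reading, Steps~1 and~2 of Appendix~\ref{app:proof} are the entire proof, and they use no Lipschitz hypothesis. Steps~3 and~4 show in addition that the bound is needed only on $\CF$ and that the minimum is attained.

Some regularity is necessary when the bound is assumed only on $\CF$. On the real line take $h(z)=z$, $\alpha=0$, $f\equiv1$, $g(z)=1+\sqrt{\max(-z,0)}$ and $k\equiv0$, so that $\ksf{1}\equiv0$. Let $\Pi(x)=x$, $\Psi\equiv-1$, $F=f-g$ and $G\equiv0$. All hypotheses other than regularity hold with $V\equiv1$ and $\delta_0=C_h=\rho=\mu=\lambda=\alpha_x=1$. Yet $x_t=-t^2/4$ is an unsafe solution starting in $\Sd$.
\end{remark}

\begin{remark}
Definition~\ref{def:predictor} performs the rollout with the filter \eqref{eqn:filter}, as the proof and algorithms of \citet{compton2024} do. Their definition can also be read as minimizing over all controllers that satisfy the tightened RoM constraint. Conclusion (iii) holds for that reading too. Indeed, $\ksf{\delta_0}$ satisfies the constraint with margin $0$, so by (ii) the minimum is attained at $0$.
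\end{remark}

\subsection{Sharpness of the Margin}

For safety alone, the threshold $C_h\mu/(\lambda\rho)$ already follows from Theorem~\ref{thm:original} with $\alpha_x=\lambda$. Theorem~\ref{thm:main} shows that it also suffices for the stricter condition \eqref{eqn:rollout} with $\alpha<\alpha_x<\lambda$. No smaller threshold works in general.

\begin{example}[Double Integrator with a Bias]
Let $0\le\alpha<\alpha_x\le\lambda$ and $\mu>0$. Take the RoM $\dot z=v\in\R$ with $h(z)=z$ and $k(z)=-\alpha z$, so that $C_h=1$ and $\ksf{\sigma}(z)=\sigma-\alpha z$. Take the FoM $\dot x_1=x_2$, $\dot x_2=u$ with
\[
\Pi(x)=x_1,\qquad \Psi(x)=x_2,\qquad K(x,v)=-\alpha x_2-\lambda(x_2-v)-\mu .
\]
For every margin $\sigma$, the error $d=x_2+\alpha x_1-\sigma$ satisfies $\dot d=-\lambda d-\mu$. Thus $V=|d|$ is a $\sigma$-bounded tracking function with $\rho=1$, and
\[
\dot x_1+\alpha x_1=\sigma+d\ \longrightarrow\ \sigma-\mu/\lambda \qquad (t\to\infty).
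\]
If $\sigma<\mu/\lambda$, this limit is negative, so every trajectory leaves $\CF$ and $\sigma$ is feasible nowhere. Together with Theorem~\ref{thm:main}, this gives $\delta(x)=\mu/\lambda=C_h\mu/(\lambda\rho)$ on the set $\mathcal S_{\mu/\lambda}$, which contains the point $(0,\mu/\lambda)$.
\end{example}

\section{Conclusion}

Under the hypotheses of \citet{compton2024} and standard regularity, the existence of predictive CBFs follows from comparison with one exponential. The tracking function enters only through a bound on the tracking error, and never has to be combined with the barrier. The margin required is the steady-state error bound $\mu/(\lambda\rho)$ multiplied by the input gain $C_h$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use two textbook facts, the second only in Steps~3 and~4.
\begin{itemize}
\item[(A)] If $r$ is absolutely continuous on $[0,T]$ and $\dot r\le-ar$ almost everywhere, then $r_t\le r_0e^{-at}$ on $[0,T]$, because $e^{at}r_t$ is nonincreasing.
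\item[(B)] Consider $\dot\xi=\phi(t,\xi,\theta)$ on an open state space, with a fixed initial state. Let $\phi$ be continuous, and locally Lipschitz in $\xi$ locally uniformly in $(t,\theta)$. If the solution for $\theta_*$ exists on $[0,T]$, then so do the solutions for $\theta$ near $\theta_*$, and they converge to it uniformly as $\theta\to\theta_*$ \citep[Theorem~3.5]{khalil2002}.
\end{itemize}

\begin{proof}
Fix $x_0\in\Sd$, let $x_t$ solve \eqref{eqn:closed} with $\sigma=\delta_0$, and write
\[
z_t=\Pi(x_t),\quad b_t=h(z_t),\quad d_t=\Psi(x_t)-\ksf{\delta_0}(z_t),\quad
\beta=\alpha_x-\alpha>0,\quad y_t=b_0e^{-\alpha_xt}\ge0 .
\]

\emph{Step 1: the exponential bounds the excess error.}
Let $w_t=\frac{C_h}{\rho}V(x_t)-\delta_0$. By \eqref{eqn:tracking} and $\lambda\delta_0\ge C_h\mu/\rho$ we have $\dot w\le-\lambda w$, and by \eqref{eqn:S} we have $w_0\le\beta b_0$. So \eqref{eqn:tracking}, (A) and $\lambda\ge\alpha_x$ give
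\begin{equation}\label{eqn:envelope}
C_h\|d_t\|-\delta_0\ \le\ w_t\ \le\ \beta b_0e^{-\lambda t}\ \le\ \beta y_t \qquad\text{for all } t\ge0 .
\end{equation}

\emph{Step 2: the barrier stays above the exponential.}
By Assumption~\ref{asm:projection}, $\dot z_t=f(z_t)+g(z_t)\bigl(\ksf{\delta_0}(z_t)+d_t\bigr)$. The constraint in \eqref{eqn:filter} therefore gives $\dot b_t\ge-\alpha b_t+\delta_0+L_gh(z_t)d_t$. Whenever $b_t\ge0$, Assumption~\ref{asm:bounded} and \eqref{eqn:envelope} turn this into
\begin{equation}\label{eqn:key}
\dot b_t\ge-\alpha b_t-\beta y_t .
\end{equation}
On the other hand, $\dot y_t=-\alpha y_t-\beta y_t$ and $y_0=b_0$. On any interval $[0,T]$ where \eqref{eqn:key} holds, apply (A) to $y-b$ and substitute the result into \eqref{eqn:key}:
\begin{equation}\label{eqn:done}
b_t\ge y_t, \qquad\qquad \dot b_t\ge-\alpha b_t-\beta b_t=-\alpha_xb_t .
\end{equation}
These are (i) and (ii) on $[0,T]$.

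\emph{Step 3: inequality \eqref{eqn:key} holds for all time.}
If $b_0>0$, then $b$ never vanishes, since at a first zero $T$ we would have $0=b_T\ge y_T>0$ by \eqref{eqn:done}.

If $b_0=0$, then $y\equiv0$ and \eqref{eqn:envelope} gives $C_h\|d_t\|\le\delta_0$. For $\delta_0=0$ the error vanishes, and \eqref{eqn:key} holds without Assumption~\ref{asm:bounded}. For $\delta_0>0$ we use the classical device of making a boundary condition of \citet{nagumo1942} type strict. Regard $d_t$ as a fixed continuous signal, and for $\theta\in(0,1]$ let $z^\theta$ solve
\[
\dot z=f(z)+g(z)\bigl(\ksf{\delta_0}(z)+\theta d_t\bigr)
\]
from $z_0$, so that $z^1_t=z_t$. Let $\theta<1$. Whenever $h(z^\theta_t)=0$, the constraint in \eqref{eqn:filter} and Assumption~\ref{asm:bounded} (recall that $\Pi$ is onto) give $\frac{d}{dt}h(z^\theta_t)\ge(1-\theta)\delta_0>0$. Hence $h(z^\theta_t)$ never becomes negative. Letting $\theta\uparrow1$ and using (B) gives $b_t\ge0$ for all $t$.

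In every case \eqref{eqn:key} holds on $[0,\infty)$, which proves (i) and (ii).

\emph{Step 4: the minimum is attained.}
For $\sigma\in[0,\delta_0]$, let $x^\sigma_t$ solve \eqref{eqn:closed} from $x_0$. By Assumption~\ref{asm:projection}, $\sigma$ is feasible exactly when the continuous function
\[
x\mapsto L_fh(\Pi(x))+L_gh(\Pi(x))\Psi(x)+\alpha_xh(\Pi(x))
\]
is nonnegative at $x^\sigma_t$ for every $t\ge0$. For each $t$ this is a closed condition on $\sigma$, by (B). The feasible margins in $[0,\delta_0]$ thus form a compact set, which contains $\delta_0$ by (ii). Its least element is $\delta(x_0)$, which proves (iii).
\end{proof}

\end{document}
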